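# A Short Proof of Convergence for Predictor-Based Distributed Average Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract**—Aysal, Oreshkin, and Coates accelerate distributed averaging by mixing each consensus update with a local linear prediction. Their main theorem holds for any finite memory length. It states that the algorithm converges to the average if the weight matrix is symmetric and satisfies the usual consensus conditions, the predictor coefficients sum to one, and the mixing parameter lies in an explicit interval. This paper gives a short, self-contained proof of that theorem under the same hypotheses. Comparing two linear inequalities shows that the coefficient of the weight matrix is positive. Summing the error bound over time then shows that the errors form a convergent series. No auxiliary operator, derivative, or characteristic polynomial is needed. The proof also covers mixing parameters larger than one, which the statement allows but one step of the original proof does not handle.

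**Index Terms**—Average consensus, convergence analysis, linear prediction, node memory.

## I. INTRODUCTION

In the average consensus problem, every node of a network holds a number and must learn the mean of all the numbers by communicating with its neighbors. Repeated multiplication by a suitable weight matrix solves the problem, but it can be slow. Aysal, Oreshkin, and Coates [1] let each node extrapolate from its own recent states and blend the extrapolated value with the usual update. A mixing parameter $\alpha$ controls the blend.

Once the nodes have memory, convergence is no longer automatic. The main result of [1], its Theorem 1, gives an interval of values of $\alpha$ that guarantees convergence for an arbitrary memory length. In this paper, we prove that theorem by adding up a single inequality.

### A. Related Work

Xiao and Boyd [2] characterized the weight matrices for which the memoryless iteration computes the average. The convergence proof for the predictor-based algorithm occupies equations (61)–(89) in Appendix B of [1]. It introduces a normalized operator and bounds it in a separate lemma, where the upper limit on $\alpha$ is differentiated with respect to an eigenvalue. It then estimates the error by induction over blocks of time steps. We know of no other proof of the theorem. Our argument shares with it the preservation of the average and the use of the triangle inequality on the error.

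Later work on node memory is mostly spectral. Oreshkin, Coates, and Rabbat [3] optimize the mixing parameter for two memory taps. Sarlette [4] shows that further taps do not improve the worst-case rate when only bounds on the extreme eigenvalues are known. Yi, Chai, and Zhang [5] reduce convergence for arbitrary memory to the stability of a family of polynomials, and Wang *et al.* [6] obtain a criterion of the same kind for a related protocol. A proof along these lines needs the spectral theory of an enlarged block matrix. It must then still deduce the location of the roots from the hypothesis on $\alpha$.

The principle behind our proof is classical: a linear recursion is stable if the absolute values of its coefficients sum to less than one. This is often called Clark's criterion [7], and it is closely related to discrete Halanay inequalities [8]. Summing a recursive inequality and absorbing the shifted sums is also a standard device. It is the $\ell^1$ small-gain argument [9], and a similar summation appears in the analysis of inertial methods [10]. We claim no novelty for these ideas, and our proof invokes none of these results.

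### B. Summary of Contributions

We prove Theorem 1 of [1] as stated, in three short steps. Two changes produce the simplification. First, the hypothesis on $\alpha$ is used only at the eigenvalue of largest modulus other than one, where it forces the coefficient of the weight matrix to be positive. This replaces the lemma of [1] and its monotonicity analysis. Second, a sum over time replaces the block induction. Apart from the triangle inequality, the only tool is the norm bound for a symmetric matrix.

Three supplements, none needed for the main proof, follow it. We recover the geometric error bound found inside the proof in [1]. We show that symmetry can be dropped when the hypothesis is expressed through the spectral radius. For completeness, we also derive the optimal mixing parameter of the one-step predictor for symmetric weights, which is Theorem 2 of [1].

### C. Paper Organization

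Section II fixes the notation. Section III describes the algorithm, states the convergence theorem, and gives the first two supplements. Section IV treats the one-step predictor, and Section V concludes. The two theorems are proved in the appendices.

## II. PROBLEM FORMULATION

A network has $N\ge2$ nodes, whose states at time $t$ form the vector $\mathbf x(t)\in\mathbb R^N$. Let $\mathbf 1$ be the all-ones vector and $\mathbf J=\mathbf 1\mathbf 1^T/N$. The aim is to make $\mathbf x(t)$ converge to $\mathbf J\mathbf x(0)$. We write $\|\cdot\|$ for the Euclidean norm and $\rho(\cdot)$ for the spectral radius. The real $N\times N$ weight matrix $\mathbf W$ is assumed to satisfy the consensus conditions of [2]:

$$
\mathbf W\mathbf 1=\mathbf 1,\qquad \mathbf 1^T\mathbf W=\mathbf 1^T,\qquad r\triangleq\rho(\mathbf W-\mathbf J)<1. \tag{1}
$$

Suppose that $\mathbf W$ is symmetric, with eigenvalues $\lambda_{(1)}\ge\dots\ge\lambda_{(N)}$. The vectors whose entries sum to zero form an invariant subspace, on which $\mathbf W$ agrees with $\mathbf W-\mathbf J$. Hence $\lambda_{(1)}=1$, and the eigenvalues on this subspace are $\lambda_{(2)},\dots,\lambda_{(N)}$. Therefore $r=\max(|\lambda_{(2)}|,|\lambda_{(N)}|)$, and

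$$
\|\mathbf W\mathbf v\|\le r\|\mathbf v\|\qquad\text{whenever }\mathbf 1^T\mathbf v=0. \tag{2}
$$

## III. ACCELERATED CONSENSUS WITH ARBITRARY MEMORY

### A. The Predictor-Based Algorithm

Fix an integer $M\ge1$ and real predictor coefficients $\theta_1,\dots,\theta_M$. At time $t\ge1$, the algorithm of [1] computes

$$
\begin{aligned}
\mathbf x^W(t)&=\mathbf W\mathbf x(t-1),\\
\mathbf x^P(t)&=\theta_M\mathbf x^W(t)+\sum_{j=1}^{M-1}\theta_j\mathbf x(t-M+j),\\
\mathbf x(t)&=\alpha\mathbf x^P(t)+(1-\alpha)\mathbf x^W(t),
\end{aligned}
$$

with $\mathbf x(t)=\mathbf x(0)$ for $t<0$. Equivalently,

$$
\mathbf x(t)=b\,\mathbf W\mathbf x(t-1)+\alpha\sum_{j=1}^{M-1}\theta_j\mathbf x(t-M+j),\qquad b\triangleq1-\alpha+\alpha\theta_M. \tag{3}
$$

If $\sum_{j=1}^M\theta_j=1$, then the scalar coefficients $b,\alpha\theta_1,\dots,\alpha\theta_{M-1}$ in (3) also sum to one. We set

$$
h\triangleq\alpha\sum_{j=1}^{M-1}|\theta_j|,\qquad q\triangleq br+h,\qquad \mathbf e(t)\triangleq\mathbf x(t)-\mathbf J\mathbf x(0).
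$$

### B. Convergence of the Algorithm

*Theorem 1 ([1, Theorem 1]):* Let $\mathbf W$ be symmetric and satisfy (1), let $\sum_{j=1}^M\theta_j=1$, and let

$$
0\le\alpha<\min_{i\in\{2,N\}}\ \frac{1-|\lambda_{(i)}|}{-|\lambda_{(i)}|+|\theta_M||\lambda_{(i)}|+\sum_{j=1}^{M-1}|\theta_j|}, \tag{4}
$$

where a quotient with zero denominator is read as $+\infty$. Then $\mathbf x(t)\to\mathbf J\mathbf x(0)$ for every $\mathbf x(0)$.

*Proof:* See Appendix A. ■

The interval (4) can extend beyond $\alpha=1$. For example, take $\mathbf W=(\mathbf I+\mathbf J)/2$, $M=2$, and $(\theta_1,\theta_2)=(-0.1,1.1)$. Then (4) reads $0\le\alpha<10/3$. The passage from (67) to (68) in [1] replaces $|1-\alpha|$ by $1-\alpha$, which requires $\alpha\le1$. In this example, at $\alpha=3$, the left side of [1, (67)] equals $2.95$, although it needs to be less than one. Appendix A treats the whole interval at once, and here it gives $q=0.95$.

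### C. Error Decay and Nonsymmetric Weights

The theorem asserts only convergence, but its proof in [1] also produces a geometric bound. That bound follows from Appendix A by a condensed form of the induction in [1].

*Proposition 1:* Assume the hypotheses of Theorem 1 and $M\ge2$. Let

$$
\beta\triangleq\max_{i\ge2}|b\lambda_{(i)}+\alpha\theta_{M-1}|+\alpha\sum_{j=1}^{M-2}|\theta_j|.
$$

Then $\beta<1$, and $\|\mathbf e(t)\|\le\beta^{\lceil t/(M-1)\rceil}\|\mathbf e(0)\|$ for all $t\ge1$.

*Proof:* Step 1 of Appendix A gives $b>0$ and $q<1$, so $\beta\le q<1$. By Step 2, the errors have zero sum and satisfy (3). Grouping the two terms of (3) that involve time $t-1$ gives

$$
\|\mathbf e(t)\|\le\beta\max_{1\le d\le M-1}\|\mathbf e(t-d)\|,\qquad t\ge1.
$$

The claimed bound holds for $2-M\le t\le0$, where the exponent is zero and we read $\beta^0=1$. For $t\ge1$, each time $t-d$ above has exponent at least $\lceil t/(M-1)\rceil-1$. The bound follows by induction on $t$. ■

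Symmetry enters Appendix A only through (2) and the formula for $r$. A standard change of norm removes the need for it.

*Proposition 2:* Let $\mathbf W$ satisfy (1), without assuming symmetry. If $\sum_{j=1}^M\theta_j=1$, $\alpha\ge0$, and $br+h<1$, then $\mathbf x(t)\to\mathbf J\mathbf x(0)$ for every $\mathbf x(0)$.

*Proof:* Inequality (6) below holds, so $b>0$. Choose $s>r$ with $bs+h<1$, and define the norm

$$
\|\mathbf v\|_*\triangleq\sum_{n\ge0}s^{-n}\|(\mathbf W-\mathbf J)^n\mathbf v\|.
$$

The series converges because $s>\rho(\mathbf W-\mathbf J)$. Shifting its index gives $\|(\mathbf W-\mathbf J)\mathbf v\|_*\le s\|\mathbf v\|_*$. Thus (2) holds with $\|\cdot\|_*$ and $s$ in place of $\|\cdot\|$ and $r$. Steps 2 and 3 of Appendix A apply with these replacements. ■

## IV. THE ONE-STEP PREDICTOR

For $M=2$ and $(\theta_1,\theta_2)=(-1,2)$, recursion (3) becomes $\mathbf x(t)=\mathbf W[\alpha]\mathbf x(t-1)$, where $\mathbf W[\alpha]\triangleq(1+\alpha)\mathbf W-\alpha\mathbf I$. Its worst-case asymptotic convergence factor is $\rho(\mathbf W[\alpha]-\mathbf J)$.

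*Theorem 2 ([1, Theorem 2]):* Let $\mathbf W$ be symmetric and satisfy (1). The unique minimizer of $\rho(\mathbf W[\alpha]-\mathbf J)$ over real $\alpha$ is

$$
\alpha^*=\frac{\lambda_{(2)}+\lambda_{(N)}}{2-\lambda_{(2)}-\lambda_{(N)}}. \tag{5}
$$

*Proof:* See Appendix B. ■

This predictor also shows that the strict upper inequality in (4) cannot be relaxed in general. Here (4) reads $0\le\alpha<(1-r)/(1+r)$. If $\lambda_{(N)}=-r$ and $\alpha=(1-r)/(1+r)$, then $\mathbf W[\alpha]$ has the eigenvalue $-(1+\alpha)r-\alpha=-1$. The iteration started at a corresponding eigenvector oscillates forever.

## V. CONCLUDING REMARKS

The convergence theorem of [1] rests on the chain $br+h<1\le b+h$. The left inequality comes from the hypothesis on $\alpha$, and the right one from the normalization of the predictor. Together they make the coefficients in the error bound nonnegative with sum less than one, so the errors are summable. The condition remains only a sufficient one. We have not addressed the choice of $\alpha$ that gives the fastest convergence for longer predictors.

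## APPENDIX A
## PROOF OF THEOREM 1

*Step 1: The coefficients.* Since $r$ is one of $|\lambda_{(2)}|$ and $|\lambda_{(N)}|$, we may use the corresponding quotient in (4). It is positive and so is its numerator, so its denominator is not negative. Clearing the denominator gives $(1-\alpha+\alpha|\theta_M|)r+h<1$, and hence $br+h<1$. The coefficients in (3) sum to one, so $b+h\ge1$. Thus

$$
q=br+h<1\le b+h. \tag{6}
$$

In particular, $b(1-r)>0$, so $b>0$ and $0\le q<1$.

*Step 2: The error.* The constant sequence $\mathbf J\mathbf x(0)$ satisfies (3), because $\mathbf W\mathbf 1=\mathbf 1$ and the coefficients sum to one. Hence $\mathbf e(t)$ satisfies (3) as well. Its entries sum to zero for $t\le0$, and (3) preserves this property because $\mathbf 1^T\mathbf W=\mathbf 1^T$. By (2) and the triangle inequality,

$$
\|\mathbf e(t)\|\le br\,\|\mathbf e(t-1)\|+\alpha\sum_{j=1}^{M-1}|\theta_j|\,\|\mathbf e(t-M+j)\|,\qquad t\ge1. \tag{7}
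$$

*Step 3: The sum.* Let $S_T\triangleq\sum_{t=1}^T\|\mathbf e(t)\|$. Since $\mathbf e(t)=\mathbf e(0)$ for $t\le0$, every delay $1\le d\le M$ satisfies $\sum_{t=1}^T\|\mathbf e(t-d)\|\le S_T+M\|\mathbf e(0)\|$. The coefficients on the right of (7) are nonnegative and sum to $q$. Adding (7) for $t=1,\dots,T$ therefore gives

$$
S_T\le q\bigl(S_T+M\|\mathbf e(0)\|\bigr),\qquad\text{that is,}\qquad S_T\le\frac{qM}{1-q}\|\mathbf e(0)\|. \tag{8}
$$

This bound does not depend on $T$. The series $\sum_{t\ge1}\|\mathbf e(t)\|$ thus converges, and so $\mathbf e(t)\to\mathbf 0$. ■

## APPENDIX B
## PROOF OF THEOREM 2

This is the classical balancing argument, used in [2] for the best constant edge weight. Put $c=1+\alpha$ and $\mu_i=1-\lambda_{(i)}$, so that $0<\mu_2\le\dots\le\mu_N$. Then

$$
\rho(\mathbf W[\alpha]-\mathbf J)=\max_{i\ge2}|1-c\mu_i|.
$$

Let $c^*=2/(\mu_2+\mu_N)$ and $\kappa=(\mu_N-\mu_2)/(\mu_N+\mu_2)$. We have $1-c^*\mu_2=\kappa$ and $1-c^*\mu_N=-\kappa$, so the maximum equals $\kappa$ at $c=c^*$. If $c<c^*$, then $1-c\mu_2>\kappa$. If $c>c^*$, then $1-c\mu_N<-\kappa$. Hence $c^*$ is the unique minimizer, and $\alpha^*=c^*-1$ is (5). ■
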